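\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assu}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\O}{\Omega}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\pO}{\partial\Omega}
\newcommand{\olom}{\overline{\Omega}}
\newcommand{\GD}{{\Gamma_D}}
\newcommand{\GN}{{\Gamma_N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Tm}{T_{\max}}
\DeclareMathOperator{\dive}{div}
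\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Strong currents, thermal runaway and area-minimizing surfaces\\ in the three-dimensional thermistor problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast and where a strong current heats a three-dimensional conductor. The model is the quasilinear thermistor system on a Lipschitz domain, with mixed boundary conditions, a bounded boundary current $u$, and an isotropic resistivity asymptotic to $\theta(\log\theta)^a$. The answer is given by a max-flow min-cut problem, whose value $h(u)$ is the supremum of the ratio of current to area over all cuts. For metals ($a=0$) and currents $Iu$ with $I\to\infty$, we prove that $I^{-2}\log\theta$ converges to $\int_0^t h(u)^2$, uniformly in space and locally uniformly in time. At most times with nonzero current, the normalized temperature is close to a minimal-cut measure. Inside the conductor, such a measure is a superposition of area-minimizing surfaces. For $0<a<2$, every unbounded solution whose current has a nonzero limit obeys an explicit growth law and, in time average, approaches the minimal-cut measures. This includes finite-time blow-up for $1<a<2$. For every $a>2$ we give an example in which both conclusions fail. Under mild geometric conditions, any minimal graph can be made the heated surface by a suitable signed current.
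\end{abstract}

\noindent\textbf{Key words.} Thermistor problem, thermal runaway, minimal surfaces, functions of least gradient, state constraints

\smallskip
\noindent\textbf{AMS subject classifications.} 35K59, 35B40, 35B44, 49Q05, 49J20

\section{Introduction}

We study the thermistor problem with a prescribed boundary current,
\begin{align}
\partial_t\theta-\dive(\eta(\theta)\kappa\nabla\theta)&=\sigma(\theta)|\nabla\varphi|^2&&\text{in }\O\times(0,T),\label{e-first}\\
\nu\cdot\eta(\theta)\kappa\nabla\theta+\alpha\theta&=\alpha\theta_l&&\text{on }\pO\times(0,T),\\
\theta(0)&=\theta_0&&\text{in }\O,\\[0.5em]
-\dive(\sigma(\theta)\nabla\varphi)&=0&&\text{in }\O\times(0,T),\\
\nu\cdot\sigma(\theta)\nabla\varphi&=u&&\text{on }\GN\times(0,T),\\
\varphi&=0&&\text{on }\GD\times(0,T).\label{e-last}
\end{align}
The unknowns are the temperature $\theta$ and the electric potential $\varphi$ in a conductor $\O\subset\R^3$ with outer normal $\nu$. The current density $u$ is fed in through $\GN$, and $\GD$ is grounded.

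This is the state system of the optimal control problem of Meinlschmidt, Meyer and Rehberg~\cite{MMR}, with an isotropic electric conductivity as in their numerical example. Their aim is to heat part of a workpiece in a short time without melting it anywhere. They prove local well-posedness, existence of optimal controls and optimality conditions. Their computations show that the process is limited by overheating at places which the geometry seems to dictate. This raises three questions. Where does a strong current deposit its heat? How fast does the temperature rise? And how far can the location be influenced through $u$?

For a uniform, thermally insulated wire with cross-section $A$ and total current $I$, one has $\theta'=\rho(\theta)I^2/A^2$, where $\rho=1/\sigma$ is the resistivity. This is the $I^2t$ rule for fuses. In a general body the current avoids the regions that it has already heated, and no comparison principle is available. We show that this feedback solves a Plateau problem, provided that
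\begin{equation}\label{e-law}
\lim_{s\to\infty}\frac{\rho(s)}{s(\log s)^a}=1
\end{equation}
with $0\le a<2$. The case $a=0$ is the high-temperature law of metals. Another positive limit in~\eqref{e-law} can be absorbed into $u$. The relevant geometric quantity is
\begin{equation}\label{e-cut}
h(u)=\sup_E\frac{\bigl|\int_\GN u\,\chi_E\dd\omega\bigr|}{\Per(E;\O)},
\end{equation}
where $E\subset\O$ runs through the sets of finite perimeter and positive volume that have positive distance from $\GD$. With~\eqref{e-cut} we associate a set $\KK(u)$ of probability measures, the \emph{minimal-cut measures}. Inside $\O$ they are superpositions of area-minimizing surfaces. They may also charge the contacts. If they stay away from the contacts, and a total current $I$ enters through one connected contact disjoint from $\GD$, then $h=I/A$, where $A$ is the least area of a surface separating the contacts. If that surface is unique, its normalized area measure is the only element of $\KK(u)$.

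Our results hold for bounded currents, positive temperature data and measurable, uniformly elliptic heat conductivities, see Assumption~\ref{a-main}. They are as follows.
\begin{itemize}
\item \emph{Strong currents} (Theorem~\ref{t-strong}). Let $a=0$ and let $\theta_I$ be produced by the current $Iu$. Then, uniformly on $\olom\times[0,T]$ for every finite $T$,
\[
I^{-2}\log\theta_I(x,t)\longrightarrow\int_0^t h(u(s))^2\dd s\qquad\text{as }I\to\infty .
\]
For most times with $u(t)\ne0$, the normalized temperature $\theta_I(t)/\int_\O\theta_I(t)$ is close to $\KK(u(t))$. Neither limit depends on the initial temperature or on the thermal data.
\item \emph{Thermal runaway} (Theorem~\ref{t-runaway}). For $0<a<2$ no large parameter is needed. Every unbounded solution whose current tends to some $u_*\neq0$ approaches $\KK(u_*)$ in time average, after normalization. If $1<a<2$, it blows up at a finite time $\Tm$, and uniformly in $x$
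\[
\log\theta(x,t)\sim\bigl((a-1)\,h(u_*)^2\,(\Tm-t)\bigr)^{-1/(a-1)}.
\]
For every $a>2$ both conclusions can fail (Theorem~\ref{t-sharp}).
\item \emph{Control} (Corollary~\ref{c-melting} and Theorem~\ref{t-select}). For $a=0$ and a high melting temperature, the pointwise state constraint of~\cite{MMR} reduces to leading order to one explicit convex constraint on $u$. Moreover, any minimal graph that cuts $\O$ transversally into two pieces, with $\GD$ on one side, is the only minimal cut for a suitable signed current.
\end{itemize}
The growth laws hold at all times, whereas the concentration is proved only in the averaged senses stated in the theorems. We do not decide the case $a=2$.

The proofs compare two estimates for the heat content $\int_\O\theta$. The Joule power is at most $h(u)^2\int_\O\rho(\theta)$. On the other hand, a mean of $\log\theta$ over an almost minimal cut grows at almost the corresponding rate. Hence the first inequality is almost an equality at most times, and this forces $\varphi$ to be almost a function of least gradient. To pass from the heat content to the temperature itself we need Theorem~\ref{t-sup}. It bounds $\max\theta$ by the heat content, with a polynomial loss in the strength of the current, although the elliptic equation degenerates.

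We next relate this to earlier work. For prescribed voltage, H\"older continuous solutions were obtained by Yuan and Liu~\cite{YL} when $\sigma$ is nondegenerate, and by Li and Yang~\cite{LY} when $\rho$ grows like a power. Xu~\cite{Xu} treats a class of oscillating conductivities. These results start from the maximum principle for $\varphi$, which gives no bound when the current is prescribed. Antontsev and Chipot~\cite{AC} give a blow-up criterion, and Lacey~\cite{La} studies runaway in a one-dimensional nonlocal reduction. We know of no earlier result on the rate or the spatial distribution of the heating in a conductor of general shape.

The duality behind~\eqref{e-cut} is the continuous max-flow min-cut theorem of Strang~\cite{St}. The comparison of the two growth estimates is modelled on the multiplicative weights method. Christiano, Kelner, M\k{a}dry, Spielman and Teng~\cite{CKMST} use that method to compute maximum flows and minimum cuts in graphs, by repeatedly raising the resistance of congested edges. Our starting point is the observation that a metal performs such an update by itself. The opposite feedback, which reinforces conductivity, leads to shortest paths~\cite{BMV}; see~\cite{FCP} for a continuum model. Finally, $a=2$ is known as the threshold between global and localized blow-up for the semilinear heat equation with source $\theta(\log\theta)^a$, see~\cite{GV}.

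In \S\ref{s-not} we fix the assumptions and describe the minimal-cut measures. Solutions are defined in \S\ref{s-state}, where we also prove the bound for the maximal temperature. The main theorems are stated and proved in \S\ref{s-main}. Applications and the counterexample follow in \S\ref{s-appl}. The appendix constructs maximal solutions.

\section{Notations and general assumptions}\label{s-not}

We write $\omega$ for the surface measure on $\pO$, $\O_r(x)=\O\cap B_r(x)$, and $\langle u,\psi\rangle=\int_\GN u\psi\dd\omega$. Integrals and function spaces without a specified domain refer to $\O$. The space $W^{1,p}_\GD$ is the closure in $W^{1,p}$ of $C^\infty_\GD$, the set of smooth functions on $\R^3$ that vanish near $\GD$. Probability densities are identified with measures on $\olom$, and $\dist$ refers to a fixed metric for the weak$^*$ convergence of probability measures. For functions of bounded variation we refer to~\cite{AFP}.

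\subsection{Assumptions on the conductor}

The following is assumed throughout.

\begin{assu}\label{a-main}
\leavevmode
\begin{enumerate}
\item $\O\subset\R^3$ is a bounded domain which locally lies on one side of a Lipschitz graph. The set $\GD\subset\pO$ is closed and nonempty, and $\GN=\pO\setminus\GD$. Moreover, $\O\cup\GD$ is regular in the sense of Gr\"oger~\cite{Gr}. That is, near each boundary point a bi-Lipschitz chart maps $\O$ to a half cube, and $\GD$ to the empty set, the top face, or half of the top face.
\item $\kappa$ is a bounded, measurable, symmetric and uniformly elliptic matrix function. The function $\eta$ is continuous and lies between two positive constants.
\item $0\le\alpha\in L^\infty(\pO)$. The initial value $\theta_0\in C(\olom)$ and the measurable function $\theta_l$ take values in an interval $[\theta_-,\theta_+]\subset(0,\infty)$.
\item $\sigma\colon(0,\infty)\to(0,\infty)$ is continuous, and $\rho=1/\sigma$ satisfies~\eqref{e-law} for some $a\ge0$.
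\end{enumerate}
\end{assu}

A \emph{control} is a function $u\in L^\infty(\GN\times(0,\infty))$, of either sign. Unless stated otherwise, positive constants $c,C$ depend only on the data in Assumption~\ref{a-main}, and not on $u$ or on time. We put $g(s)=\rho(s)/s$, so that
\begin{equation}\label{e-g}
c\log^a(2+s)\le g(s)\le C\log^a(2+s)\qquad\text{for }s\ge\theta_-.
\end{equation}

\subsection{Minimal cuts}

\begin{definition}
For $u\in L^\infty(\GN)$ let
\[
h(u)=\sup\Bigl\{\langle u,\psi\rangle:\ \psi\in W^{1,1}_\GD,\ \int|\nabla\psi|\le1\Bigr\}.
\]
For $u\ne0$, a sequence $(\psi_n)\subset W^{1,1}_\GD$ is \emph{maximizing} if $\int|\nabla\psi_n|\to1$ and $\langle u,\psi_n\rangle\to h(u)$. The set $\KK(u)$ consists of all weak$^*$ limits on $\olom$ of $|\nabla\psi_n|\dd x$ along maximizing sequences. A \emph{flow} for $u$ is a field $j\in L^\infty(\O;\R^3)$ with $\int j\cdot\nabla\psi=\langle u,\psi\rangle$ for all $\psi\in W^{1,1}_\GD$.
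\end{definition}

By the trace and Poincar\'e inequalities, $h$ is a norm with $h(u)\le C\|u\|_{L^\infty}$. It agrees with~\eqref{e-cut}, where $\chi_E$ is understood as a trace. Indeed, one inequality follows from the coarea formula for $\psi\in C^\infty_\GD$, and the other from strict approximation of $\chi_E$. Every flow satisfies $\|j\|_{L^\infty}\ge h(u)$, and by the Hahn--Banach theorem equality is attained, cf.~\cite{St}.

We describe $\KK(u)$ by standard arguments for functions of least gradient.

\begin{proposition}\label{p-cuts}
Let $0\ne u\in L^\infty(\GN)$ and $\mu\in\KK(u)$, and let $Z=\GD\cup\supp u$ be the union of the contacts.
\begin{enumerate}
\item There is $\psi\in BV(\O)$ such that $\mu=|D\psi|$ on $\olom\setminus Z$, and $|D\psi|(\O)\le|D(\psi+\xi)|(\O)$ for all $\xi\in BV(\O)$ vanishing near $Z$. In particular,
\[
\mu|_\O=\int_\R\HH^2|_{S_s}\dd s,\qquad S_s=\O\cap\partial^*\{\psi>s\},
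\]
and almost every $S_s$ is empty or an analytic area-minimizing surface.
\item Let $j$ be a flow for $u$ with $|j|\le h(u)$. If $U\subset\olom$ is relatively open and $\esssup_U|j|<h(u)$, then $\mu(U)=0$.
\item Suppose that $\supp u$ is connected and disjoint from $\GD$, and that $\supp\mu\cap Z=\emptyset$. Let $A$ be the infimum of $\Per(E;\O)$ over all $E\subset\O$ with $\chi_E=1$ near $\supp u$ and $\chi_E=0$ near $\GD$. Then $h(u)=|\int_\GN u\dd\omega|/A$, and $\mu$ is an average of measures $A^{-1}\HH^2|_{\O\cap\partial^*E}$ over minimizers $E$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(\psi_n)$ be a maximizing sequence that generates $\mu$. We may assume that $\psi_n\to\psi\in BV(\O)$ in $L^1$. Then $|D\psi|\le\mu$ by lower semicontinuity.

(i) Let $\chi$ be Lipschitz, with values in $[0,1]$, equal to $0$ near $Z$ and to $1$ near $\supp\xi$. Let $v_n\in W^{1,1}$ converge strictly to $\psi+\xi$. The functions $\tilde\psi_n=\chi v_n+(1-\chi)\psi_n\in W^{1,1}_\GD$ satisfy $\langle u,\tilde\psi_n\rangle=\langle u,\psi_n\rangle$. Since $\xi\nabla\chi=0$, we get
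\[
1\le\liminf\int|\nabla\tilde\psi_n|\le\int_\O\chi\dd|D(\psi+\xi)|+\int_{\olom}(1-\chi)\dd\mu .
\]
Thus $\int_{\olom}\chi\dd\mu\le\int_\O\chi\dd|D(\psi+\xi)|$. The choice $\xi=0$ gives $\mu=|D\psi|$ off $Z$, and a general $\xi$ then gives the minimality. The last assertion follows from the coarea formula, the minimality of the level sets of a function of least gradient~\cite{BDG}, and the interior regularity of minimizing boundaries in $\R^3$~\cite{Gi}.

(ii) We have $0\le\int(h(u)-|j|)|\nabla\psi_n|\le h(u)\int|\nabla\psi_n|-\langle u,\psi_n\rangle\to0$.

(iii) By (i), $\mu=|D\psi|$ and $|D\psi|(\O)=1$. So $\psi_n\to\psi$ strictly, and the traces converge in $L^1(\pO)$. Moreover, $\psi$ is locally constant near $Z$. Hence $\psi=0$ near $\GD$ and $\psi=k$ near $\supp u$, with a constant $k$ such that $k\int_\GN u\dd\omega=h(u)$. We may assume $k>0$. The coarea formula gives
\[
1=\int_\R\Per(\{\psi>s\};\O)\dd s\ge kA ,
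\]
while~\eqref{e-cut} gives $h(u)A\ge\int_\GN u\dd\omega$, that is, $kA\ge1$. So $\{\psi>s\}$ is a minimizer for almost every $s\in(0,k)$, and the other levels do not contribute.
\end{proof}

\section{Rigorous formulation and a priori estimates}\label{s-state}

\begin{definition}
Let $u$ be a control and $0<T\le\infty$. A \emph{solution} of~\eqref{e-first}--\eqref{e-last} on $[0,T)$ consists of a positive function $\theta\in C(\olom\times[0,T))$ with $\theta(0)=\theta_0$ and a function $\varphi$ with the following properties. For all $T'<T$,
\[
\theta\in L^2(0,T';W^{1,2})\cap W^{1,2}(0,T';(W^{1,2})'),\qquad\varphi\in L^\infty(0,T';W^{1,2}_\GD).
\]
With $j=\sigma(\theta)\nabla\varphi$ and $f=\sigma(\theta)|\nabla\varphi|^2=\rho(\theta)|j|^2$, one has for almost all $t$
\begin{align}
(\partial_t\theta)(\xi)+\int\eta(\theta)\kappa\nabla\theta\cdot\nabla\xi+\int_{\pO}\alpha(\theta-\theta_l)\xi\dd\omega&=\int f\xi&&\text{for }\xi\in W^{1,2}\cap L^\infty,\label{e-heat}\\
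\int j\cdot\nabla\psi&=\langle u,\psi\rangle&&\text{for }\psi\in W^{1,2}_\GD.\label{e-pot}
\end{align}
The solution is \emph{maximal} if $T=\infty$ or $\theta$ is unbounded. In that case we write $\Tm=T$.
\end{definition}

Every control has a maximal solution (Proposition~\ref{p-exist}). We do not claim uniqueness under Assumption~\ref{a-main} alone, and our results apply to every maximal solution. They apply in particular to the unique solution of~\cite{MMR} whenever the hypotheses made there also hold (Remark~\ref{r-MMR}).

Testing~\eqref{e-heat} with $(\theta_--\theta)_+$ shows that $\theta\ge\theta_-$. We use the notation
\[
m(t)=\int\theta(t),\qquad\hat\theta(t)=\frac{\theta(t)}{m(t)},\qquad\bar m(t)=\max_{[0,t]}m,\qquad M(t)=\max_{\olom\times[0,t]}\theta .
\]
The aim of this section is the following estimate, valid for all $a\ge0$.

\begin{theorem}\label{t-sup}
Every solution satisfies
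\[
M(t)\le C\bigl(1+\|u\|_{L^\infty}^2\,g(M(t))\bigr)^2\,\bar m(t)\qquad\text{for }0\le t<T.
\]
\end{theorem}

\subsection{Prerequisites: Linear elliptic and parabolic estimates}

We quote two facts from the linear theory. The first is the H\"older estimate for mixed boundary value problems~\cite{Sta,GR,HMRS}, rescaled and combined with Caccioppoli's inequality.

\begin{proposition}\label{p-morrey}
There is $R_\O>0$, and for every $K\ge1$ there are $\gamma\in(0,1)$ and $C_K$, with the following property. Let $\varphi\in W^{1,2}_\GD$ be a bounded solution of~\eqref{e-pot} at a fixed time. Suppose that $\sigma_0/K\le\sigma(\theta)\le K\sigma_0$ on $\O_R(x)$, where $x\in\olom$, $R\le R_\O$ and $\sigma_0>0$. Then
\[
\int_{\O_r(x)}f\le C_K\,r\Bigl(\frac rR\Bigr)^\gamma\Bigl(\sigma_0\|\varphi\|_{L^\infty}^2+\frac{R^2}{\sigma_0}\|u\|_{L^\infty}^2\Bigr)\qquad\text{for }r\le R/2 .
\]
\end{proposition}

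\begin{proposition}\label{p-green}
Let $\cA(x,t)$ be measurable and symmetric, with the ellipticity bounds of $\eta\kappa$. The operator $\partial_t-\dive\cA\nabla$ with the boundary condition $\nu\cdot\cA\nabla v+\alpha v=0$ has a Green function $G$. For $0<\tau=t-s\le1$ it satisfies
\begin{gather}
c\tau^{-3/2}e^{-C|x-y|^2/\tau}\le G(x,t;y,s)\le C\tau^{-3/2}e^{-c|x-y|^2/\tau},\label{e-gauss}\\
1-C\sqrt\tau\le\int G(x,t;y,s)\dd y\le1.\label{e-mass}
\end{gather}
It is H\"older continuous, uniformly in $\cA$, wherever $t-s$ is bounded away from zero.
\end{proposition}

For the upper bound see~\cite{Da}. It implies~\eqref{e-mass}, because $1-\int G\dd y=\int_s^t\int_{\pO}\alpha G$. After flattening the boundary, the Robin term is the volume integral of a normal derivative. Even reflection then gives an interior equation with bounded first-order coefficients, to which the Harnack and H\"older estimates of~\cite{AS} apply. The lower bound follows from~\eqref{e-mass}, the upper bound and a Harnack chain, as in~\cite{Ar}.

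The next lemma holds for any continuous positive coefficient $\sigma(\theta)$.

\begin{lemma}\label{l-pot}
At a fixed time, the solution of~\eqref{e-pot} satisfies
\begin{equation}\label{e-thomson}
\int f\le h(u)^2\int\rho(\theta)\qquad\text{and}\qquad\|\varphi\|_{L^\infty}\le Ch(u)\|\rho(\theta)\|_{L^4}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $\int f=\langle u,\varphi\rangle\le h\int|\nabla\varphi|\le h(\int f)^{1/2}(\int\rho(\theta))^{1/2}$. For $k\ge0$ let $E_k=\{\varphi>k\}$. Testing with $(\varphi-k)_+$ gives $\int_{E_k}f\le h\int_{E_k}|\nabla\varphi|$, and so $\int_{E_k}|\nabla\varphi|\le h\int_{E_k}\rho(\theta)$ by the Cauchy--Schwarz inequality. Sobolev's inequality yields
\[
(l-k)|E_l|^{2/3}\le Ch\|\rho(\theta)\|_{L^4}|E_k|^{3/4}\qquad\text{for }l>k\ge0 .
\]
Since $3/4>2/3$, Stampacchia's iteration lemma bounds $\varphi$ from above as claimed. The same applies to $-\varphi$.
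\end{proof}

On each compact time interval, the Joule heat of a solution therefore satisfies a Morrey bound $\int_{\O_r(x)}f\le C'r^{1+\gamma}$, with constants that depend on the solution. By~\eqref{e-gauss},
\begin{equation}\label{e-kato}
\int_{t-\tau}^t\int G(x,t;y,s)f(y,s)\dd y\dd s\le C''\tau^{\gamma/2}.
\end{equation}
Also $f$ is bounded in $(W^{1,2})'$, since $\int f\xi=\langle u,\varphi\xi\rangle-\int\varphi\,j\cdot\nabla\xi$. Both properties pass to every source between $0$ and $f$. Hence Duhamel's formula with $\cA=\eta(\theta)\kappa$ holds pointwise for such sources. In particular,
\begin{equation}\label{e-super}
\theta(x,t)\ge\int G(x,t;y,s)\,\theta(y,s)\dd y\qquad\text{for }s<t.
\end{equation}

\subsection{The bound for the maximal temperature: the proof}

We consider the largest backward cylinder around a maximum point on which $\theta$ exceeds half its maximum. There the potential equation is uniformly elliptic, which bounds the heat supplied to the maximum point. If that supply were small, the cylinder could be enlarged.

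\begin{proof}[Proof of Theorem~\ref{t-sup}]
Write $b=\|u\|_{L^\infty}$, $\bar m=\bar m(t)$ and $M=M(t)=\theta(z_0)$, where $z_0=(x_0,t_0)$ and $t_0\le t$. Since $m\ge\theta_-|\O|$, we may assume $M>4\theta_+$.

Measure distances by $\max(|x-x_0|,|s-t_0|^{1/2})$. Let $R_1$ be the distance from $z_0$ to the compact set $\{(x,s):s\le t_0,\ \theta(x,s)\le M/2\}$, and let $z_1$ be a nearest point. This set contains $\olom\times\{0\}$, so $0<R_1\le\sqrt{t_0}$. Put $R=\min(R_1,R_0)$, where the constant $R_0\le\min(R_\O,1/2)$ is fixed in Step~2. Since $\theta(t_0)>M/2$ on $\O_R(x_0)$,
\begin{equation}\label{e-R}
MR^3\le C\bar m .
\end{equation}
This proves the theorem if $R=R_0$, so assume $R=R_1$. Set $s_0=\max(0,t_0-2R^2)$ and
\begin{gather*}
V=\esssup_{s\le t_0}\|\varphi(s)\|_{L^\infty},\qquad N=\sigma(M)V^2+R^2b^2\rho(M),\\
W=\int_{s_0}^{t_0}\int G(z_0;y,s)\,f\,\chi_{\{\theta>M/2\}}\dd y\dd s .
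\end{gather*}

\emph{Step 1: $W\le CN$.} By~\eqref{e-g}, $\sigma(\theta)$ is comparable to $\sigma(M)$ wherever $M/4\le\theta\le M$. So Proposition~\ref{p-morrey} gives $\int_{\O_r(x_0)}f(s)\le CNr(r/R)^\gamma$ for $r\le R/2$ and $t_0-R^2<s<t_0$. At distance $r$ from $z_0$ we have $G(z_0;\cdot)\le Cr^{-3}$. Summing over dyadic distances, we see that the points within distance $R/2$ contribute at most $CN$ to $W$.

At the remaining points, $G(z_0;y,s)\le CR^{-3}\zeta(y)^2$ with $\zeta(y)=e^{-|y-x_0|/R}$. Note that $|\nabla\zeta|\le\zeta/R$, $\int\zeta^2\le CR^3$ and $\int_{\pO}\zeta^2\dd\omega\le CR^2$. Test~\eqref{e-heat} with $(M-\theta)\zeta^2$. The term with $f$ has a favourable sign, and we obtain
\[
\int_{s_0}^{t_0}\int\zeta^2|\nabla\theta|^2\le CM^2R^3 .
\]
Let $\chi=\min(1,(4\theta/M-1)_+)$ and test~\eqref{e-pot} with $\varphi\zeta^2\chi^2$. This gives
\begin{align*}
\int f\zeta^2\chi^2&\le4V^2\int\sigma(\theta)|\nabla(\zeta\chi)|^2+2bV\int_{\pO}\zeta^2\dd\omega\\
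&\le C\sigma(M)V^2\Bigl(R+M^{-2}\int\zeta^2|\nabla\theta|^2\Bigr)+CbVR^2 .
\end{align*}
Since $2bVR\le N$, the integral of this over $(s_0,t_0)$ is at most $CNR^3$. As $\chi=1$ on $\{\theta>M/2\}$, Step~1 follows.

\emph{Step 2: $W\ge cM$ if $R_0$ is small.} Let $U\ge0$ solve the linear problem of Proposition~\ref{p-green} on $(s_0,t_0)$, with $\cA=\eta(\theta)\kappa$, source $f\chi_{\{\theta>M/2\}}$ and initial value $(\theta(s_0)-M/2)_+$. The source in the equation for $\theta-M/2-U$ vanishes wherever this function is positive, and $\theta_l\le M/2$. Testing with its positive part shows that $\theta-M/2\le U$. At $z_0$ this reads
\begin{equation}\label{e-sub}
\frac M2\le\int G(z_0;y,s_0)\Bigl(\theta(y,s_0)-\frac M2\Bigr)_+\dd y+W .
\end{equation}
If $s_0=0$, the integral vanishes and we are done. Otherwise put $q=1-\frac2M(\theta(s_0)-\frac M2)_+$. Then $0\le q\le1$ and $\theta(s_0)\ge M(1-q)$. By~\eqref{e-sub} and~\eqref{e-mass},
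\[
\int G(z_0;y,s_0)\,q(y)\dd y\le2W/M .
\]
The point $z_1$ lies between $R^2$ and $2R^2$ later than $s_0$, and within spatial distance $R$ of $x_0$. By~\eqref{e-gauss} there is a constant $L$ such that $G(z_1;\cdot,s_0)$ has mass at most $1/8$ outside $B_{LR}(x_0)$. Inside this ball it is at most $CG(z_0;\cdot,s_0)$. Now~\eqref{e-super} and~\eqref{e-mass} give
\[
\frac12\ge\frac{\theta(z_1)}M\ge\int G(z_1;y,s_0)(1-q(y))\dd y\ge1-CR_0-\frac18-C\frac WM .
\]
The constants here do not depend on $R_0$. We fix $R_0$ with $CR_0\le1/8$, and Step~2 follows.

\emph{Step 3.} We have shown $M\le CN$. Since $\rho(\theta)\le Cg(M)\theta$, Lemma~\ref{l-pot} gives $V\le Cb\,g(M)M^{3/4}\bar m^{1/4}$. By~\eqref{e-R}, $R^2\le R^{3/2}\le C(\bar m/M)^{1/2}$. Hence
\[
M\le CN\le Cb^2g(M)\,(M\bar m)^{1/2},
\]
which is the assertion.
\end{proof}

\section{Strong currents and thermal runaway}\label{s-main}

We can now state the two main results.

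\begin{theorem}[Strong currents]\label{t-strong}
Let $a=0$, let $u$ be a control, and let $0<T<\infty$. For $I\ge1$ let $\theta_I$ be the temperature of any maximal solution for the control $Iu$. Then $\theta_I$ exists for all times, and the following holds.
\begin{enumerate}
\item As $I\to\infty$,
\[
I^{-2}\log\theta_I(x,t)\longrightarrow H(t):=\int_0^th(u(s))^2\dd s\qquad\text{uniformly on }\olom\times[0,T].
\]
\item Every sequence $I\to\infty$ has a subsequence along which
\[
\dist\bigl(\hat\theta_I(t),\KK(u(t))\bigr)\longrightarrow0\qquad\text{for almost every }t\in(0,T)\text{ with }u(t)\ne0 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Thermal runaway]\label{t-runaway}
Let $0<a<2$. Consider a maximal solution with unbounded temperature, and suppose that $u(t)\to u_*\ne0$ in $L^\infty(\GN)$ as $t\to\Tm$. Put $h=h(u_*)$. Then $\Tm<\infty$ if and only if $a>1$, and the following holds as $t\to\Tm$.
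\begin{enumerate}
\item Uniformly in $x\in\olom$,
\begin{align*}
\log\theta(x,t)&\sim\bigl((1-a)h^2t\bigr)^{1/(1-a)}&&\text{if }0<a<1,\\
\log\log\theta(x,t)&\sim h^2t&&\text{if }a=1,\\
\log\theta(x,t)&\sim\bigl((a-1)h^2(\Tm-t)\bigr)^{-1/(a-1)}&&\text{if }1<a<2.
\end{align*}
\item With $J_t=(t,\min(t+1,\Tm))$,
\[
\frac1{|J_t|}\int_{J_t}\dist\bigl(\hat\theta(s),\KK(u_*)\bigr)\dd s\longrightarrow0 .
\]
\end{enumerate}
The temperature is always unbounded for a time-independent control $Iu_0$ with $u_0\neq0$ and $I$ large enough.
\end{theorem}

In both theorems, $\log\theta$ is spatially constant to leading order. The concentration described in (ii) is produced by its lower-order terms. The proofs proceed as follows.
\begin{itemize}
\item Lemma~\ref{l-stab} shows that near equality in the first inequality of~\eqref{e-thomson} places $\hat\theta$ near $\KK(u)$.
\item Lemma~\ref{l-growth} bounds the growth of the heat content from both sides.
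\item The two bounds match on time intervals of fixed length when $I\to\infty$ (\S\ref{ss-strong}). During runaway they match on suitably shrinking intervals (\S\ref{ss-runaway}).
\end{itemize}

\subsection{The growth of the heat content}

Given a positive $\theta\in C(\olom)$ and $u\in L^\infty(\GN)$, we define the \emph{deficit} $d\in[0,1]$ by
\[
\int f=(1-d)\,h(u)^2\int\rho(\theta),
\]
with $d=0$ if $u=0$. It does not change when $u$ is multiplied by a nonzero constant.

\begin{lemma}\label{l-stab}
Let $u_n\to u\ne0$ in $L^\infty(\GN)$, and let $\theta_n\in C(\olom)$ be positive with $\max g(\theta_n)/\min g(\theta_n)\to1$. If the deficits $d_n$ tend to zero, then $\dist(\theta_n/\!\int\theta_n,\KK(u))\to0$.
\end{lemma}

\begin{proof}
Let $h_n=h(u_n)$, $p_n=\rho(\theta_n)/\int\rho(\theta_n)$ and $\psi_n=\varphi_n/(h_n\int\rho(\theta_n))$. Then
\[
|\nabla\psi_n|=p_n\frac{|j_n|}{h_n},\qquad\int p_n\frac{|j_n|^2}{h_n^2}=1-d_n,\qquad\langle u_n,\psi_n\rangle=(1-d_n)h_n .
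\]
The last identity implies $\int|\nabla\psi_n|\ge1-d_n$. Therefore
\begin{equation}\label{e-var}
\int p_n\Bigl(\frac{|j_n|}{h_n}-1\Bigr)^2=2-d_n-2\int|\nabla\psi_n|\le d_n ,
\end{equation}
and $\int\bigl||\nabla\psi_n|-p_n\bigr|\le\sqrt{d_n}$. Since $h(u_n-u)\to0$, the sequence $(\psi_n)$ is maximizing for $u$. So every weak$^*$ limit point of $(p_n)$ lies in $\KK(u)$. Finally, $p_n-\theta_n/\int\theta_n\to0$ in $L^1$ by the assumption on $g(\theta_n)$.
\end{proof}

\begin{rem}
By~\eqref{e-var}, the current density has asymptotically the constant modulus $h_n$ where the heat is located. In particular, the normalized Joule heat $f_n/\int f_n$ has the same limit points as the normalized temperature.
\end{rem}

For a solution we put $\lambda=\log m$ and $\bar\lambda=\log\bar m$. In the next lemma, minima and maxima are taken over $\olom$.

\begin{lemma}\label{l-growth}
Every solution has the following properties on its interval of existence.
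\begin{enumerate}
\item For almost every $t$,
\begin{equation}\label{e-upper}
\lambda'(t)\le(1-d(t))\,h(u(t))^2\max g(\theta(t))+C .
\end{equation}
\item There is a constant $C_0$ such that, for $0<\tau\le1$,
\begin{equation}\label{e-harnack}
\min\log\theta(t+\tau)\ge\lambda(t)-C_0/\tau\qquad\text{and}\qquad\lambda(t+\tau)\ge\lambda(t)-C_0 .
\end{equation}
\item For every $\psi\in C^\infty_\GD$ with $\int|\nabla\psi|<1$ there is $C_\psi$, independent of $u$, such that for $s<t$
\begin{equation}\label{e-lower}
\lambda(t)-\min\log\theta(s)\ge\int_s^t\langle u(r),\psi\rangle^2\min g(\theta(r))\dd r-C_\psi(1+t-s).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $\xi=1$ in~\eqref{e-heat} and divide by $m\ge\theta_-|\O|$.

(ii) Insert the lower bound of~\eqref{e-gauss} into~\eqref{e-super}. The first inequality follows because $\O$ is bounded, and the second by integration in $x$.

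(iii) Choose $\delta>0$ such that $\zeta^2=|\nabla\psi|+\delta$ has integral one. The positive function $\zeta$ is Lipschitz. By~\eqref{e-pot},
\[
\langle u,\psi\rangle^2=\Bigl(\int j\cdot\nabla\psi\Bigr)^2\le\Bigl(\int\zeta^2|j|\Bigr)^2\le\int\zeta^2|j|^2 .
\]
Test~\eqref{e-heat} with $\zeta^2/\theta$. With $w=\log\theta$ and $\cA=\eta(\theta)\kappa$ we get
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\int\zeta^2w&\ge\int\zeta^2g(\theta)|j|^2+\int\bigl(\zeta^2\cA\nabla w\cdot\nabla w-2\zeta\,\cA\nabla w\cdot\nabla\zeta\bigr)-\int_{\pO}\alpha\zeta^2\dd\omega\\
&\ge\langle u,\psi\rangle^2\min g(\theta)-\int\cA\nabla\zeta\cdot\nabla\zeta-\int_{\pO}\alpha\zeta^2\dd\omega .
\end{align*}
Integrate from $s$ to $t$. We have $\int\zeta^2w(s)\ge\min w(s)$, and Jensen's inequality gives $\int\zeta^2w(t)\le\lambda(t)+\log\max\zeta^2$.
\end{proof}

\subsection{Strong currents: the proof}\label{ss-strong}

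\begin{proof}[Proof of Theorem~\ref{t-strong}]
Here constants may also depend on $u$ and $T$. Since $a=0$, the function $g$ lies between two positive constants on $[\theta_-,\infty)$. By~\eqref{e-upper} and Theorem~\ref{t-sup},
\begin{equation}\label{e-Iupper}
\lambda_I'\le CI^2\qquad\text{and}\qquad\log\theta_I(x,t)\le\bar\lambda_I(t)+4\log I+C .
\end{equation}
So $\theta_I$ is bounded on bounded time intervals, and the solution is global.

The functions $I^{-2}\bar\lambda_I$ are nondecreasing and uniformly Lipschitz. Given any sequence $I\to\infty$, we pass to a subsequence along which they converge uniformly on $[0,T]$. The limit $Y$ is nondecreasing and Lipschitz, with $Y(0)=0$. Iterating the second inequality of~\eqref{e-harnack} gives $\lambda_I\ge\bar\lambda_I-C$. The first one gives $\log\theta_I(x,t)\ge\lambda_I(t-1/I)-C_0I$ for $t\ge1/I$. For $t\le1/I$ we use $\theta_I\ge\theta_-$. Together with~\eqref{e-Iupper}, this shows
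\[
I^{-2}\log\theta_I(x,t)\longrightarrow Y(t)\qquad\text{uniformly on }\olom\times[0,T].
\]
In particular, $g(\theta_I)\to1$ uniformly on $\olom\times[s,T]$ whenever $Y(s)>0$.

Divide~\eqref{e-lower} by $I^2$ and pass to the limit. We obtain
\[
Y(t)-Y(s)\ge c_s\int_s^t\langle u(r),\psi\rangle^2\dd r ,
\]
where $c_s=1$ if $Y(s)>0$, and $c_s=\inf_{[\theta_-,\infty)}g>0$ otherwise. We differentiate, and let $\psi$ run through a countable dense subset of the admissible functions. This gives $Y'(s)\ge c_sh(u(s))^2$ for almost every $s$. On the interval $\{Y=0\}$ it forces $u=0$ almost everywhere. Hence $Y\ge H$.

It also follows that $h(u)^2\max g(\theta_I)\to h(u)^2$ boundedly and almost everywhere in $(0,T)$. Integration of~\eqref{e-upper} therefore yields
\[
Y(t)+\limsup_{I\to\infty}\int_0^td_I\,h(u)^2\dd s\le H(t).
\]
Thus $Y=H$, which proves (i) since the sequence was arbitrary. Moreover, $d_I\,h(u)^2\to0$ in $L^1(0,T)$. Along a further subsequence, $d_I(t)\to0$ for almost every $t$ with $u(t)\ne0$. Almost every such $t$ has $H(t)>0$, and Lemma~\ref{l-stab} gives (ii).
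\end{proof}

\subsection{Thermal runaway: the proof}\label{ss-runaway}

\begin{proof}[Proof of Theorem~\ref{t-runaway}]
The final assertion follows from~\eqref{e-lower}. Indeed, choose $\psi$ with $\langle u_0,\psi\rangle\ne0$, and $I$ so large that $I^2\langle u_0,\psi\rangle^2\inf_{[\theta_-,\infty)}g>C_\psi$. Then $\lambda$ is unbounded if $\Tm=\infty$.

In the rest of the proof, $o(\cdot)$ and $\sim$ refer to $t\to\Tm$. By Theorem~\ref{t-sup} and~\eqref{e-g}, $\log M\le\bar\lambda+O(\log\log M)$. Since $M\to\infty$, we get
\begin{equation}\label{e-Mlambda}
\bar\lambda\to\infty\qquad\text{and}\qquad\log M\sim\bar\lambda .
\end{equation}
Hence $\max g(\theta)\le(1+o(1))\bar\lambda^a$. Since $a>0$, inequality~\eqref{e-upper} becomes
\begin{equation}\label{e-upper2}
\lambda'\le\bigl(1-d+o(1)\bigr)h^2\bar\lambda^a .
\end{equation}

\emph{Step 1: time windows.} Because $0<a<2$, we can fix $\beta$ with $\max(0,a-1)<\beta<a/2$. Put $L=\bar\lambda(t)$ and $\ell=\ell(t)=L^{-\beta}$. Then
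\begin{equation}\label{e-scales}
\ell\to0,\qquad1/\ell=o(\ell L^a),\qquad\ell L^a=o(L).
\end{equation}
By~\eqref{e-upper2} and the last relation, $\bar\lambda\le(1+o(1))L$ on $[t,t+\ell]\cap[0,\Tm)$. Since $\bar\lambda$ is unbounded, $t+\ell<\Tm$ for all late $t$.

We claim that
\begin{equation}\label{e-window}
\lambda(t+\ell)-\lambda(t)\sim h^2\ell L^a\qquad\text{and}\qquad\frac1\ell\int_t^{t+\ell}d(s)\dd s\to0 ,
\end{equation}
provided that $t\to\Tm$ through times with $\lambda(t)\ge\bar\lambda(t)-C_0$. Fix $\delta\in(0,1)$ and a function $\psi$ as in Lemma~\ref{l-growth}(iii). By~\eqref{e-harnack} and~\eqref{e-scales},
\[
\log\theta\ge\lambda(t)-\frac{C_0}{\delta\ell}=\lambda(t)-o(\ell L^a)\qquad\text{on }\olom\times[t+\delta\ell,t+\ell].
\]
So $g(\theta)\ge(1-o(1))L^a$ on this set. We apply~\eqref{e-lower} between $t+\delta\ell$ and $t+\ell$. Since $\ell L^a\to\infty$, it gives
\[
\lambda(t+\ell)-\lambda(t)\ge\bigl((1-\delta)\langle u_*,\psi\rangle^2-o(1)\bigr)\ell L^a .
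\]
The coefficient $(1-\delta)\langle u_*,\psi\rangle^2$ can be made arbitrarily close to $h^2$. Comparison with the integral of~\eqref{e-upper2} proves~\eqref{e-window}.

\emph{Step 2: the proviso holds at all late times.} Given $t$, choose $s\le t$ with $\lambda(s)=\bar\lambda(t)$. Then $\lambda(s)=\bar\lambda(s)$, and $s\to\Tm$ as $t\to\Tm$. By~\eqref{e-window} at $s$, we have $\lambda(s+\ell(s))>\bar\lambda(t)$. Thus $t<s+\ell(s)\le s+1$, and~\eqref{e-harnack} gives $\lambda(t)\ge\bar\lambda(t)-C_0$.

\emph{Step 3: the growth law.} Start at a late time $t_0$ and set $t_{k+1}=t_k+\ell(t_k)$. By~\eqref{e-window}, $\lambda(t_k)\to\infty$, so that $t_k\to\Tm$. Also $\lambda(t_k)\sim\bar\lambda(t_k)\sim\bar\lambda(t_{k+1})$. For $t\in[t_{k+1},t_{k+2}]$, inequality~\eqref{e-harnack} gives $\min\log\theta(t)\ge\lambda(t_k)-C_0/\ell(t_k)$. Together with~\eqref{e-Mlambda}, this shows
\begin{equation}\label{e-unif}
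\log\theta(x,t)\sim\bar\lambda(t)\qquad\text{uniformly in }x\in\olom .
\end{equation}
The first part of~\eqref{e-window} can be written as
\[
\int_{\lambda(t_k)}^{\lambda(t_{k+1})}w^{-a}\dd w\sim h^2(t_{k+1}-t_k).
\]
Summation shows that $\Tm<\infty$ exactly when $a>1$. In that case $\lambda(t_k)^{1-a}\sim(a-1)h^2(\Tm-t_k)$, and in particular $\Tm-t_{k+1}\sim\Tm-t_k$. If $a\le1$, then $\int_1^{\lambda(t_k)}w^{-a}\dd w\sim h^2t_k$ and $t_{k+1}\sim t_k$. With~\eqref{e-unif} this proves (i).

\emph{Step 4: concentration.} By~\eqref{e-unif}, $\max g(\theta(s))/\min g(\theta(s))\to1$. Let $D(s)=\dist(\hat\theta(s),\KK(u_*))$, which is a bounded function. By Lemma~\ref{l-stab}, for every $\epsilon>0$ there is $\delta>0$ such that $D(s)\le\epsilon$ for almost all late $s$ with $d(s)\le\delta$. So the second part of~\eqref{e-window} implies that the mean of $D$ over $[t,t+\ell(t)]$ tends to zero. The interval $J_t$ is covered by consecutive windows of this kind, of total length at most $2|J_t|$. This proves (ii).
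\end{proof}

\section{Applications and examples}\label{s-appl}

\subsection{The state constraint}

In~\cite{MMR} the temperature must stay below a bound $\theta_{\max}$. Theorem~\ref{t-strong}(i) with $I^2=\log\theta_{\max}$ has the following immediate consequence.

\begin{corollary}\label{c-melting}
Let $a=0$ and $T<\infty$, and fix a control $u$. For a constant $\theta_{\max}$, let $\theta$ be a temperature produced by the control $\sqrt{\log\theta_{\max}}\,u$. For all sufficiently large $\theta_{\max}$, the constraint $\theta\le\theta_{\max}$ on $\olom\times[0,T]$ is satisfied if $\int_0^Th(u)^2\dd t<1$, and it is violated if $\int_0^Th(u)^2\dd t>1$.
\end{corollary}

In the situation of Proposition~\ref{p-cuts}(iii), with total current $I(t)$, the threshold is $\int_0^TI(t)^2\dd t\sim A^2\log\theta_{\max}$. This is the law of the uniform wire, with the cross-section replaced by the least area of a separating surface.

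\begin{example}
Write $x=(x',x_3)$ and consider the hourglass $\O=\{|x_3|<1,\ |x'|^2(2-x_3^2)<2\}$. Let $\GD$ be its bottom disc. Let $u=1/2$ on the top disc and $u=0$ on the lateral boundary. The field $j=(\frac12x_3x',\,1-\frac12x_3^2)$ is divergence free and tangent to the lateral boundary. It is a flow for $u$, and $|j|^2\le1-x_3^2/4$. The waist $S=\O\cap\{x_3=0\}$ has area $\pi$, which equals the total current. Hence $h(u)=1$. By Proposition~\ref{p-cuts}(i) and (ii), $\KK(u)=\{\pi^{-1}\HH^2|_S\}$. In the limits of \S\ref{s-main}, the heat is therefore distributed uniformly over the waist, whatever the thermal data are.
\end{example}

\subsection{Choosing the heated surface}

For constant $\sigma$ the Joule heat is subharmonic, so it cannot concentrate on an interior surface. In the regimes of \S\ref{s-main} it can, and by Proposition~\ref{p-cuts}(i) only minimal surfaces occur. The next theorem is a partial converse.

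\begin{theorem}\label{t-select}
Let $F$ be a smooth solution of the minimal surface equation on an open set $O\subset\R^2$ with $\olom\subset O\times\R$. Put $s(x)=x_3-F(x')$ and $S=\O\cap\{s=0\}$. Assume that the sets $\O_\pm=\O\cap\{\pm s>0\}$ are nonempty and connected, and that $s<0$ on $\GD$. Assume also that $\pO$ is of class $C^2$ near $\{s=0\}$ and transversal to it. Then there is $u\in L^\infty(\GN)$, in general of both signs, with
\[
h(u)=1\qquad\text{and}\qquad\KK(u)=\bigl\{\HH^2|_S/\HH^2(S)\bigr\}.
\]
\end{theorem}

\begin{proof}
The calibration $X=\nabla s/|\nabla s|$ is divergence free by the minimal surface equation. The field $Y=(s\,x',\ s\,x'\cdot\nabla F-s^2)$ satisfies $\dive Y=0$, $Y\cdot\nabla s=-s^2$ and $|Y|=O(|s|)$ on $\olom$. For small $\delta>0$, the field $j=X+\delta Y$ therefore satisfies $|j|^2\le1-\delta's^2$ with some $\delta'>0$. It is a flow for $u=\nu\cdot j$, so $h(u)\le1$. The functions $\psi^k=\min(1,ks_+)$ lie in $W^{1,1}_\GD$, and $\int j\cdot\nabla\psi^k\sim\int|\nabla\psi^k|$ as $k\to\infty$. So $h(u)=1$.

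Let $\mu\in\KK(u)$, with $\psi_n$ and $\psi$ as in the proof of Proposition~\ref{p-cuts}. By part (ii) of that proposition, $\mu$ is supported in $\{s=0\}$. By part (i), $\psi$ is constant on $\O_+$ and on $\O_-$, and $\mu|_\O$ is a multiple of $\HH^2|_S$. It remains to show that $\mu(\pO)=0$.

We have $\int(|\nabla\psi_n|-j\cdot\nabla\psi_n)\to0$, and $|v-j|^2\le2(1-j\cdot v)$ for unit vectors $v$. Hence $\nabla\psi_n-j|\nabla\psi_n|\to0$ in $L^1$. In particular $D\psi=j\mu$ in $\O$. By transversality there is a $C^1$ field $\xi$, tangent to $\pO$, with $\xi\cdot j>0$ on $\pO\cap\{s=0\}$. Then
\[
\int_{\olom}\xi\cdot j\dd\mu=\lim\int\xi\cdot\nabla\psi_n=-\int\psi\dive\xi=\int_\O\xi\cdot j\dd\mu .
\]
Thus $\int_{\pO}\xi\cdot j\dd\mu=0$, and $\mu(\pO)=0$.
\end{proof}

\subsection{Faster growth of the resistivity}

The restriction $a<2$ was used in~\eqref{e-scales}. It allows heat to cross the conductor before $\log\theta$ changes by a fixed factor. For $a>2$ the blow-up can be too fast for this.

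\begin{theorem}\label{t-sharp}
Let $a>2$ and $\rho(s)=s(\log s)^a$ for $s\ge e$. Let $\O=\{1<|x|<4\}$, $\GD=\{|x|=1\}$, $u=1/16$, $\eta\kappa=\mathrm{id}$ and $\alpha=0$. Then $h(u)=1$, and every element of $\KK(u)$ is supported on $\GD$. However, for a suitable smooth $\theta_0$ there is a maximal solution with $\Tm<\infty$ such that
\[
\int_{\{1<|x|<2\}}\hat\theta(t)\longrightarrow0\qquad\text{as }t\to\Tm .
\]
For this solution, the last formula of Theorem~\ref{t-runaway}(i) fails at every point with $|x|\le2$.
\end{theorem}

\begin{proof}
Put $r=|x|$. The field $j=x/r^3$ is a flow for $u$. The sets $\{r>r_0\}$ with $r_0\downarrow1$ in~\eqref{e-cut} show that $h(u)=1$, and Proposition~\ref{p-cuts}(ii) gives the statement on $\KK(u)$. For a radial temperature, $j$ is also the actual current density. So it suffices to consider radial classical solutions of
\[
\partial_t\theta=\Delta\theta+r^{-4}\rho(\theta),\qquad\partial_\nu\theta=0 .
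\]
For $\theta\ge e$, the function $w=\log\theta$ solves $\partial_tw=\Delta w+|\nabla w|^2+r^{-4}w^a$.

Let $b=1/(a-1)\in(0,1)$, $c_1=2^{-9}$ and $C_1=(b/c_1)^b$. Choose $\epsilon\in(0,C_1)$ with $(2\epsilon)^a\le b\epsilon/2$; then $\epsilon<b^b$. Put $N=2C_1^{a-1}+1$, and choose an integer $k\ge3$ with $2N/k<1-b$. Let $\phi$ be smooth, radial and nondecreasing in $r$, with $\phi=\epsilon/(2C_1)$ for $r\le5/2$ and $\phi=1$ for $r\ge3$. We take $w(0)=K\phi$ with $K$ large.

We first bound the blow-up rate by the method of Friedman and McLeod~\cite{FM}. For large $K$, the function $P=\partial_t\theta-c_1\rho(\theta)$ is nonnegative at $t=0$. Since $\rho$ is convex on $[e,\infty)$, it satisfies $\partial_tP-\Delta P\ge r^{-4}\rho'(\theta)P$ and $\partial_\nu P=0$. Hence $\partial_tw\ge c_1w^a$, and $\Tm<\infty$. With $\tau=\Tm-t$ we obtain
\begin{equation}\label{e-typeI}
b^b\tau^{-b}\le\max w(t)\le C_1\tau^{-b},
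\end{equation}
where the lower bound comes from comparison with $w'=w^a$. In particular $K\le C_1\Tm^{-b}$, so $\Tm\to0$ as $K\to\infty$.

Consider the barrier $\bar w=v_1+v_2$ with $v_1=\epsilon\tau^{-b}$ and $v_2=\tau^{-N}(r-2)_+^k$. We examine it at points where $\bar w\le C_1\tau^{-b}$. If $v_2\le v_1$, then $\bar w^a\le bv_1/(2\tau)$. If $v_2>v_1$, then $\bar w^a\le2C_1^{a-1}v_2/\tau$. Since $\partial_t\bar w=(bv_1+Nv_2)/\tau$, in both cases
\[
\partial_t\bar w-\bar w^a\ge\tfrac12b\epsilon\,\tau^{-1-b}.
\]
Moreover, $|\partial_r^iv_2|\le k^i\tau^{-iN/k}(1+v_2)$ for $i=1,2$. At the points in question this gives
\[
|\Delta\bar w|+|\nabla\bar w|^2=O(\tau^{-2b-2N/k})=o(\tau^{-1-b})\qquad\text{as }\tau\to0,
\]
uniformly in $K$. So $\bar w$ is a strict supersolution at these points if $K$ is large.

For large $K$, \eqref{e-typeI} gives $w<\bar w$ at all times where $r\ge5/2$. For $r\le5/2$ we have $w(0)\le\frac12\epsilon\Tm^{-b}<\bar w(0)$. Both functions have vanishing radial derivative at $r=1$. A first point of contact would satisfy $\bar w=w\le C_1\tau^{-b}$, contradicting the strict supersolution property. Hence
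\[
w\le\epsilon\tau^{-b}\qquad\text{for }r\le2,
\]
whereas the formula of Theorem~\ref{t-runaway}(i) would give $w\sim b^b\tau^{-b}$. Finally, $m$ is increasing because $\alpha=0$. So Theorem~\ref{t-sup} and~\eqref{e-typeI} give $\log m\ge(1-o(1))b^b\tau^{-b}$. As $\epsilon<b^b$, the proof is complete.
\end{proof}

\appendix
\section{Existence of maximal solutions}

We use the familiar fixed point argument for nondegenerate conductivities, cf.~\cite{YL,LY}.

\begin{proposition}\label{p-exist}
Every control admits a maximal solution.
\end{proposition}

\begin{proof}
Fix $N>\max\theta_0$, and compose $\sigma$ and $\eta$ with the projection of $\R$ onto $[\theta_-,N]$. Given $\vartheta\in C(\olom\times[0,1])$, solve first~\eqref{e-pot} and then~\eqref{e-heat}, with the coefficients evaluated at $\vartheta$. Call the result $\theta$.

By Lemma~\ref{l-pot} and Proposition~\ref{p-morrey}, $f$ is bounded in $L^\infty(0,1;(W^{1,2})')$ and satisfies~\eqref{e-kato}, uniformly in $\vartheta$. The contribution of $\alpha\theta_l$ over a time interval of length $\tau$ is $O(\sqrt\tau)$. Duhamel's formula, Proposition~\ref{p-green} and the continuity of $\theta_0$ now show that the functions $\theta$ are uniformly bounded and equicontinuous. If $\vartheta_n\to\vartheta$ uniformly, then $\nabla\varphi_n\to\nabla\varphi$ in $L^2(\O\times(0,1))$ and $f_n\to f$ in $L^1(\O\times(0,1))$. By the energy estimate and uniqueness for the linear problem, $\theta_n\to\theta$.

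Schauder's theorem gives a fixed point. It satisfies $\theta\ge\theta_-$, so it solves the original system until $\max\theta$ reaches $N$ or one unit of time has passed. At that moment we restart with $2N$ in place of $N$, and continue in the same way. Either the restart times tend to infinity, or all but finitely many of the levels are reached and $\theta$ is unbounded.
\end{proof}

\begin{rem}\label{r-MMR}
Suppose that the hypotheses of the local existence theorem in~\cite{MMR} hold as well, including the isomorphism assumption in $W^{1,q}$ for some $q>3$. Then the solution constructed there is maximal in our sense. Indeed, if $\theta$ is bounded on a finite interval $[0,T)$, the estimates above make it uniformly continuous. By~\cite{MMR}, $f$ is then bounded in $L^{q/2}$, and the heat conduction operators form a continuous family on $[0,T]$ with maximal parabolic regularity. By~\cite{PS}, $\theta$ lies in the maximal regularity space up to time $T$, so the solution can be continued.
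\end{rem}

\begin{thebibliography}{99}
\small
\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{AC} S.~N. Antontsev and M.~Chipot, \emph{The thermistor problem: existence, smoothness, uniqueness, blowup}, SIAM J. Math. Anal., 25 (1994), pp.~1128--1156.
\bibitem{Ar} D.~G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa, 22 (1968), pp.~607--694.
\bibitem{AS} D.~G. Aronson and J.~Serrin, \emph{Local behavior of solutions of quasilinear parabolic equations}, Arch. Rational Mech. Anal., 25 (1967), pp.~81--122.
\bibitem{BDG} E.~Bombieri, E.~De~Giorgi, and E.~Giusti, \emph{Minimal cones and the Bernstein problem}, Invent. Math., 7 (1969), pp.~243--268.
\bibitem{BMV} V.~Bonifaci, K.~Mehlhorn, and G.~Varma, \emph{Physarum can compute shortest paths}, arXiv:1106.0423.
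\bibitem{CKMST} P.~Christiano, J.~A. Kelner, A.~M\k{a}dry, D.~A. Spielman, and S.-H. Teng, \emph{Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs}, Proc. STOC 2011; arXiv:1010.2921.
\bibitem{Da} D.~Daners, \emph{Heat kernel estimates for operators with boundary conditions}, Math. Nachr., 217 (2000), pp.~13--41.
\bibitem{FCP} E.~Facca, F.~Cardin, and M.~Putti, \emph{Towards a stationary Monge--Kantorovich dynamics: the Physarum Polycephalum experience}, arXiv:1610.06325.
\bibitem{FM} A.~Friedman and B.~McLeod, \emph{Blow-up of positive solutions of semilinear heat equations}, Indiana Univ. Math. J., 34 (1985), pp.~425--447.
\bibitem{GV} V.~A. Galaktionov and J.~L. V\'azquez, \emph{Blow-up for quasilinear heat equations described by means of nonlinear Hamilton--Jacobi equations}, J. Differential Equations, 127 (1996), pp.~1--40.
\bibitem{Gi} E.~Giusti, \emph{Minimal Surfaces and Functions of Bounded Variation}, Birkh\"auser, 1984.
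\bibitem{GR} J.~A. Griepentrog and L.~Recke, \emph{Linear elliptic boundary value problems with non-smooth data: normal solvability on Sobolev--Campanato spaces}, Math. Nachr., 225 (2001), pp.~39--74.
\bibitem{Gr} K.~Gr\"oger, \emph{A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations}, Math. Ann., 283 (1989), pp.~679--687.
\bibitem{HMRS} R.~Haller-Dintelmann, C.~Meyer, J.~Rehberg, and A.~Schiela, \emph{H\"older continuity and optimal control for nonsmooth elliptic problems}, Appl. Math. Optim., 60 (2009), pp.~397--428.
\bibitem{La} A.~A. Lacey, \emph{Thermal runaway in a non-local problem modelling Ohmic heating. Part~I: Model derivation and some special cases}, European J. Appl. Math., 6 (1995), pp.~127--144.
\bibitem{LY} B.~Li and C.~Yang, \emph{Uniform BMO estimate of parabolic equations and global well-posedness of the thermistor problem}, Forum Math. Sigma, 3 (2015), e26.
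\bibitem{MMR} H.~Meinlschmidt, C.~Meyer, and J.~Rehberg, \emph{Optimal control of the thermistor problem in three spatial dimensions}, arXiv:1603.04305; published in two parts in SIAM J. Control Optim., 55 (2017).
\bibitem{PS} J.~Pr\"uss and R.~Schnaubelt, \emph{Solvability and maximal regularity of parabolic evolution equations with coefficients continuous in time}, J. Math. Anal. Appl., 256 (2001), pp.~405--430.
\bibitem{Sta} G.~Stampacchia, \emph{Problemi al contorno ellittici, con dati discontinui, dotati di soluzioni h\"olderiane}, Ann. Mat. Pura Appl., 51 (1960), pp.~1--37.
\bibitem{St} G.~Strang, \emph{Maximal flow through a domain}, Math. Programming, 26 (1983), pp.~123--143.
\bibitem{Xu} X.~Xu, \emph{Regularity results for a nonlinear elliptic-parabolic system with oscillating coefficients}, Anal. Theory Appl., 37 (2021), pp.~541--556.
\bibitem{YL} G.~Yuan and Z.~Liu, \emph{Existence and uniqueness of the $C^\alpha$ solution for the thermistor problem with mixed boundary value}, SIAM J. Math. Anal., 25 (1994), pp.~1157--1166.
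\end{thebibliography}

\end{document}
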